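\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mom}[1]{{|\!|\!|#1|\!|\!|}}

\title{Row Distances and the Least Squares Error in System Identification:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-sided bound of Naeem and Pajic on the Frobenius error of Ordinary Least Squares (OLS) for a stable diagonalizable linear system in dimension $n$, observed along one trajectory of length $N$. The proof rests on the \emph{norm of a Gaussian matrix} and the \emph{volume of a ball}. It uses no transportation inequality, no Hanson--Wright inequality and no martingale concentration, and it applies to every stable matrix and every $N>n$. For Hermitian dynamics, the case treated by the original argument, the upper bound holds with an absolute constant. So does the lower bound once $n^2(1-\rho)\ge1$, where $\rho$ is the spectral radius. Two examples show that without these restrictions the constants must depend on the system.
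\end{abstract}

\section{Introduction}
A basic question in control and time series analysis is how accurately least squares recovers $A\in\R^{n\times n}$ from a trajectory $x_0,\dots,x_N$ of $x_{t+1}=Ax_t+\eta_t$ with standard Gaussian noise. Theorem 3.1 of Naeem and Pajic \cite{NP} states that if $A$ is diagonalizable with spectral radius $\rho<1$, then with high probability the estimate $\hat A$ satisfies
\begin{equation}\label{eq:NP}
\Omega(\mathsf L)\le\|A-\hat A\|_F\le O(\mathsf U),\qquad
\mathsf L=\Big(m+\frac{\sqrt m}{1-\rho}\Big)^{-1/2},\quad
\mathsf U=n\Big(m-\frac{\sqrt m}{1-\rho}\Big)^{-1/2}.
\end{equation}
Here $m=N-n+1$, and the upper bound is asserted when the last bracket is positive. Their argument is written for Hermitian $A$. It combines a tensorized Talagrand inequality, a projection lemma and both extreme singular values of a square Gaussian matrix. It also treats the noise, restricted to the row space of the data, as an i.i.d.\ matrix, although that space depends on the noise.

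The simplest rigorous route we know to the rate $n/\sqrt N$ is that of Jedra and Proutiere \cite{JP}, which builds on \cite{SMTJR,SR}; see also the tutorial \cite{tutorial} and the sharper Frobenius rates of Zhou and Tu \cite{ZT}. It uses the Hanson--Wright inequality, nets and self-normalized martingales, and it allows sub-Gaussian noise. It gives only the upper bound, and only after a burn-in that can be of order $n/(1-\rho)^2$ even for Hermitian $A$, whereas \eqref{eq:NP} allows $N-n$ to stay bounded. Lower bounds in expectation are proved in \cite{DM}.

\paragraph{Contributions and main results:}
Let $\kappa$ be the condition number of an eigenbasis of $A$, so that $\kappa=1$ in the Hermitian case. We prove
\begin{equation}\label{eq:main}
\frac{\min\{1,\,n\sqrt{1-\rho}\}}{\kappa}\;\mathsf L\ \lesssim\ \|A-\hat A\|_F\ \lesssim\
\begin{cases}
\mathsf U&\text{for Hermitian }A,\\[4pt]
\dfrac{\kappa^3}{1-\rho}\,\mathsf U&\text{for all diagonalizable }A,
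\end{cases}
\end{equation}
where $\lesssim$ is a high probability inequality with absolute constants (Definition \ref{def:hp}). This is \eqref{eq:NP} with its unspecified constants made explicit. They cannot all be absolute: the factor $\min\{1,n\sqrt{1-\rho}\}$ is needed on the left, and for general diagonalizable $A$ no function of $\rho$ alone suffices on the right.

The proof has three steps. Given the other rows of the data matrix, each row has a bounded density, so it is far from their span. The correlation between noise and data is a sum of products of independent Gaussian matrices. Finally, about half of the state evolves independently of the other half of the noise, which forces an error. Several devices are borrowed, and each is credited where it is used.

\paragraph{Structure of the paper:}
Section \ref{sec:prelim} sets up notation and carries out the first two steps. Section \ref{sec:ols} proves \eqref{eq:main}. Section \ref{sec:limits} contains the two examples and is not needed for the proof. Section \ref{sec:conc} concludes.

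\section{Gaussian estimates for random dynamical systems}\label{sec:prelim}
\paragraph{Notations:}
Throughout, $N>n$, the letters $C,c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $(e_j)$ is the standard basis. For a random matrix or vector $M$ put $\mom{M}=(\E\|M\|^{2n})^{1/(2n)}$, which is a norm. A \emph{Gaussian ensemble} is a matrix of independent $\mathcal N(0,1)$ entries.

\paragraph{Dynamics and stability:}
Let $\rho(A)<1$ and fix a starting time $t_0\in\{0,-1,\dots,-\infty\}$. The $\eta_t$ are independent $\mathcal N(0,I_n)$ vectors for $t\ge t_0$ and are zero before $t_0$, and $x_t=\sum_{i\ge1}A^{i-1}\eta_{t-i}$. This covers $x_0=0$, $x_0\sim\mathcal N(0,I_n)$ and the stationary start. Orthogonal changes of coordinates preserve the model. With $E_i=[\eta_{-i},\dots,\eta_{N-1-i}]$ and $E=E_0$, the data matrix is
\begin{equation}\label{eq:series}
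X=[x_0,\dots,x_{N-1}]=\sum_{i\ge1}A^{i-1}E_i .
\end{equation}
It has rank $n$ almost surely, because $(x_1,\dots,x_{N-1})$ has a density. We write $X^\dagger=X^T(XX^T)^{-1}$, and we measure stability by
\[
J_1=\sum_{i\ge0}\|A^i\|,\qquad J_2=\Big(\sum_{i\ge0}\|A^i\|^2\Big)^{1/2}.
\]

\begin{definition}[High probability]\label{def:hp}
Let $q=\min\{n,N-n\}$. For nonnegative random variables, $\xi\lesssim\zeta$ means that $\Prob(\xi>Cu\,\zeta)\le u^{-cq}$ for all $u>0$.
\end{definition}
Taking $u=e$ gives failure probability $e^{-cq}$, and larger $u$ gives any prescribed confidence. A factor $C^q$ in front of $u^{-cq}$ can be removed by rescaling $u$. Hence a bounded number of such estimates can be chained, added and multiplied. When $N\ge2n$ we have $q=n$, so up to $5^n$ estimates with common constants hold simultaneously. Markov's inequality gives $\|M\|\lesssim\mom M$.

\paragraph{Two standard facts:}
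A Gaussian ensemble $G$ with at most $p$ rows and columns satisfies $\Prob(\|G\|>2\sqrt p+u)\le2e^{-u^2/2}$ \cite[Corollary 5.35]{V}. Thus $\mom G\le C\sqrt p$ when $p\ge n$, and in particular $\|E\|\lesssim\sqrt N$. If $G$ has at most $n$ rows and any number of columns, and $M$ is independent of $G$ with rank at most $n$, then
\begin{equation}\label{eq:product}
\mom{GM}\le C\sqrt n\,\mom M .
\end{equation}
Indeed $\|GM\|\le\|GW\|\|M\|$, where the columns of $W$ are an orthonormal basis of the range of $M$, and given $M$ the matrix $GW$ is a Gaussian ensemble. These bounds persist if prescribed columns of $G$ are set to zero.

Next, let $a$ be a Gaussian vector in $\R^\ell$, with any mean, whose inverse covariance is at most $s^2I$. Its density is at most $(s^2/2\pi)^{\ell/2}$, and the unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$. Therefore
\begin{equation}\label{eq:ball}
\Prob(\|a\|\le r)\le\big(sr\sqrt{e/\ell}\big)^{\ell}.
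\end{equation}

\paragraph{Distance of a row from the other rows:}
Let $y_1,\dots,y_n\in\R^N$ be the rows of $X$, let $\Pi_j$ be the orthogonal projection onto the span of the rows other than $y_j$, and put $r_j=y_j-\Pi_jy_j$. The vector $r_j$ lies in the row space and $Xr_j=\|r_j\|^2e_j$, so
\begin{equation}\label{eq:column}
X^\dagger e_j=r_j/\|r_j\|^2 .
\end{equation}
This is the formula behind the negative second moment identity \cite{TV}, and we follow \cite{NP} in working with these distances. We bound them through the inverse covariance of the trajectory, which is controlled by $\|A\|$ alone, as in the spectral density bounds of \cite{BM}.

\begin{theorem}[Distance estimate]\label{thm:distance}
Let $v\in\R^n$ be a unit vector and $\ell\ge q$. Let $H$ be a subspace of $\{(a_0,\dots,a_{N-1})\in\R^N:a_0=0\}$ of dimension $n-1+\ell$ on which
\[
Q(a):=\sum_{t=1}^{N-1}\|a_tv-a_{t-1}Av\|^2\le s^2\|a\|^2 .
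\]
Then $\|X^\dagger v\|\lesssim s/\sqrt\ell$. In particular, every fixed unit vector $v$ satisfies
\begin{equation}\label{eq:direction}
\|X^\dagger v\|\lesssim\frac{1+\|A\|}{\sqrt{N-n}} .
\end{equation}
\end{theorem}
\begin{proof}
Rotate so that $v=e_1$, and condition on $x_0$ and $y_2,\dots,y_n$. Choose an $\ell$-dimensional subspace of $H$ orthogonal to $y_2,\dots,y_n$, and let $a$ be the projection of $y_1$ onto it. By \eqref{eq:column}, $\|X^\dagger v\|=1/\|r_1\|\le1/\|a\|$.

Now condition on $y_1-a$ as well. Given $x_0$, the trajectory has density proportional to $\exp(-\frac12\sum_{t=1}^{N-1}\|x_t-Ax_{t-1}\|^2)$. As a function of $a$, the exponent is $-\frac12Q(a)$ plus an affine term. So $a$ is conditionally Gaussian with inverse covariance at most $s^2I$, and \eqref{eq:ball} applies. For \eqref{eq:direction}, take $H=\{a:a_0=0\}$ and $s=1+\|A\|$.
\end{proof}

\paragraph{Correlation of the noise with its past:}
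Here we use the familiar splitting of time into alternate blocks (see e.g.\ \cite{Yu}).

\begin{theorem}[Lagged noise]\label{thm:lag}
For every $i\ge1$ we have $\mom{EE_i^T}\le C\sqrt{nN}$. Consequently $\|EX^T\|\lesssim J_1\sqrt{nN}$.
\end{theorem}
\begin{proof}
Split $EE_i^T=\sum_{t=0}^{N-1}\eta_t\eta_{t-i}^T$ according to the parity of $\lfloor t/i\rfloor$. This parity differs for $t$ and $t-i$. So each half is a product $G_1G_2^T$ of independent Gaussian ensembles with $n$ rows and at most $N$ columns, where some columns of $G_2$ may be zero. Apply \eqref{eq:product}. The last claim follows by summing \eqref{eq:series}.
\end{proof}

\section{Identification from a single trajectory}\label{sec:ols}
\subsection{The least squares error}
The estimator is $\hat A=[x_1,\dots,x_N]X^\dagger$. Its error $\Delta=\hat A-A$ satisfies
\begin{equation}\label{eq:error}
\Delta=EX^\dagger=EX^T(XX^T)^{-1},\qquad \Delta Xw=Ew\quad\text{for $w$ in the row space of $X$}.
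\end{equation}

\subsection{Error bounds for stable dynamics}
\begin{theorem}\label{thm:stable}
For every $A$ with $\rho(A)<1$ and every $N>n$,
\[
\frac{n}{J_2\sqrt N}\ \lesssim\ \|A-\hat A\|_F\ \lesssim\ (1+\|A\|)^2J_1\,\frac{n}{\sqrt{N-n}} .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound for $N\ge2n$.} The unit sphere has a $\frac12$-net of at most $5^n$ points, and $\|X^\dagger\|$ is at most twice the maximum of $\|X^\dagger v\|$ over this net. So \eqref{eq:direction} gives $\|X^\dagger\|\lesssim(1+\|A\|)/\sqrt N$. By Theorem \ref{thm:lag},
\[
\|\Delta\|_F\le\sqrt n\,\|EX^T\|\,\|X^\dagger\|^2\lesssim(1+\|A\|)^2J_1\,n/\sqrt N .
\]

\emph{Upper bound for $N<2n$.} As in \cite{SST,BC}, test $X^\dagger$ on an independent vector $g\sim\mathcal N(0,I_n)$. By \eqref{eq:direction} with $v=g/\|g\|$, we have $\|X^\dagger g\|\lesssim(1+\|A\|)\sqrt{n/(N-n)}$. Given $X$, the variable $\|X^\dagger g\|^2$ has mean $\|X^\dagger\|_F^2$ and second moment at most $3\|X^\dagger\|_F^4$. The Paley--Zygmund inequality therefore gives $\Prob(\|X^\dagger\|_F>r)\le12\,\Prob(\|X^\dagger g\|>r/\sqrt2)$ for all $r$. Hence
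\begin{equation}\label{eq:short}
\|\Delta\|_F\le\|E\|\,\|X^\dagger\|_F\lesssim(1+\|A\|)\,n/\sqrt{N-n}.
\end{equation}

\emph{Lower bound for $n\ge3$.} By the real Schur decomposition we may assume that $A$ is block lower triangular with diagonal blocks of size one or two. Then, for some $k\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$, the rows $y_1,\dots,y_k$ depend only on the first $k$ coordinates of the noise. Let the columns of $W$ be their Gram--Schmidt orthonormalization. By independence, the last $n-k$ rows of $EW$ form a Gaussian ensemble $G$. By \eqref{eq:error}, $G=\Delta'XW$, where $\Delta'$ consists of the last $n-k$ rows of $\Delta$. Thus
\[
\|G\|_F^2=\tr(G^T\Delta'XW)\le\|G\|\,\|\Delta\|_F\,\|X\|_F .
\]
We have $\|G\|\lesssim\sqrt n$. Since $k$ and $n-k$ are at least $n/4$, \eqref{eq:ball} gives $n\lesssim\|G\|_F$. Each $x_t$ is a centered Gaussian vector with covariance at most $J_2^2I$, so $\|X\|_F^2\lesssim\sum_t\mom{x_t}^2\le CJ_2^2nN$ by the triangle inequality in $L^n$. Altogether $n^2\lesssim nJ_2\sqrt N\,\|\Delta\|_F$.

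\emph{Lower bound for $n\le2$.} Put $Z=\sum_{t=0}^{N-1}\langle\eta_t,x_t\rangle=\tr(\Delta XX^T)$. The summands are centered and uncorrelated, so $\sigma^2:=\E Z^2=\E\|X\|_F^2\le2J_2^2N$. We need a special case of \cite{CW}, which has a direct Fourier proof. As a Gaussian quadratic form, $Z$ has the law of $\sum_k\mu_kg_k^2$, with independent standard normals $g_k$ and $2\sum_k\mu_k^2=\sigma^2$. So $|\E e^{\mathrm i\theta Z}|=\prod_k(1+4\theta^2\mu_k^2)^{-1/4}\le|\theta\sigma|^{-1/2}$. With a further independent standard normal $g$,
\[
\Prob(|Z|\le r\sigma)\le\sqrt e\;\E e^{-Z^2/(2r^2\sigma^2)}=\sqrt e\;\E e^{\mathrm igZ/(r\sigma)}\le\sqrt{er}\;\E|g|^{-1/2}\le C\sqrt r .
\]
Since $q\le2$, this and Markov's inequality give $\sigma\lesssim|Z|\le\|\Delta\|_F\|X\|_F^2\lesssim\|\Delta\|_F\,\sigma^2$. Hence $1/\sigma\lesssim\|\Delta\|_F$, as required.
\end{proof}

\paragraph{Diagonalizable dynamics:}
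Let $A=S^{-1}\Lambda S$ with $\Lambda$ diagonal, possibly complex, and let $\kappa=\|S\|\|S^{-1}\|$. Then $\|A^i\|\le\kappa\rho^i$, so $J_2\le\kappa/\sqrt{1-\rho}$ and $(1+\|A\|)^2J_1\le4\kappa^3/(1-\rho)$. From $N-n=m-1$ we get $n/\sqrt{N-n}\le\mathsf U$. From $N\le m+n$ we get
\[
\frac{N}{n^2(1-\rho)}\le\frac{m}{n^2(1-\rho)}+\frac1{1-\rho}\le\max\Big\{1,\frac1{n^2(1-\rho)}\Big\}\,\mathsf L^{-2}.
\]
Theorem \ref{thm:stable} thus gives the lower bound and the general upper bound in \eqref{eq:main}, and with them \eqref{eq:NP}.

\subsection{An absolute constant for Hermitian dynamics}
It remains to remove the factor $1/(1-\rho)$ when $A=A^T$. The point is that a slowly decaying mode lies farther from the other rows than \eqref{eq:direction} records.

\begin{theorem}\label{thm:hermitian}
If $A=A^T$ and $\rho(A)<1$, then $\|A-\hat A\|_F\lesssim n/\sqrt{N-n}$.
\end{theorem}
\begin{proof}
By \eqref{eq:short} we may assume $N\ge2n$, and after a rotation $A$ is diagonal. By a union bound it suffices to show $\|\Delta e_j\|\lesssim\sqrt{n/N}$ for each $j$. Put $\lambda=A_{jj}$, $\epsilon=1-|\lambda|$ and $h=\max\{\epsilon,2n/N\}\le1$.

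On $\{a:a_0=0\}$, the form $\sum_{t=1}^{N-1}(a_t-a_{t-1})^2$ has eigenvectors $(\sin t\theta_k)_t$ with eigenvalues $2-2\cos\theta_k\le\theta_k^2$, as substitution shows. Here $\theta_k=\frac{(2k-1)\pi}{2N-1}\le\frac{\pi k}{N}$ and $1\le k<N$. Let $H$ be the span of those with $k<hN$, so that $\ell=\lceil hN\rceil-n\ge hN/2\ge n$. If $\lambda\ge0$, then $a_t-\lambda a_{t-1}=\lambda(a_t-a_{t-1})+\epsilon a_t$, and Theorem \ref{thm:distance} applies to $v=e_j$ with $s=(\pi+1)h$. If $\lambda<0$, the same holds after multiplying the vectors of $H$ entrywise by $(-1)^t$. Hence
\[
\|r_j\|^{-2}\lesssim h/N .
\]

If $h=2n/N$, then $\|\Delta e_j\|\le\|E\|/\|r_j\|\lesssim\sqrt{n/N}$ and we are done. Otherwise $h=\epsilon$. The row $y_j=\sum_{i\ge1}\lambda^{i-1}E_i^Te_j$ involves only the $j$th coordinate of the noise, which is independent of $\Pi_j$. Summing this series with Theorem \ref{thm:lag} and with \eqref{eq:product} gives $\mom{Ey_j}\le C\sqrt{nN}/\epsilon$ and $\mom{\Pi_jy_j}\le C\sqrt n/\epsilon$. By \eqref{eq:column},
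\[
\|\Delta e_j\|\le\frac{\|Ey_j\|+\|E\|\,\|\Pi_jy_j\|}{\|r_j\|^2}\lesssim\frac{\sqrt{nN}}{\epsilon}\cdot\frac\epsilon N=\sqrt{\frac nN}.\qedhere
\]
\end{proof}
This completes the proof of \eqref{eq:main}.

\section{Dependence of the constants on the system}\label{sec:limits}
\paragraph{The lower bound must depend on the spectral radius:}
Take $A=\rho I_n$, fix $n$ and let $N\to\infty$. The ergodic theorem gives $XX^T/N\to(1-\rho^2)^{-1}I_n$, while $\E\|EX^T\|_F^2=n\,\E\|X\|_F^2\le n^2N/(1-\rho^2)$. So for large $N$ we have $\|\Delta\|_F\le Cn\sqrt{(1-\rho)/N}$ with probability at least $0.99$. Since $\mathsf L\sim N^{-1/2}$, the factor $n\sqrt{1-\rho}$ in \eqref{eq:main} has the best possible order when it is below one.

\paragraph{The upper bound must depend on the eigenbasis:}
OLS is known to fail for explosive eigenvalues with more than one eigenvector \cite{PM,SR}, and \cite{NP} reports failure for large stable Jordan blocks. The following example is stable and diagonalizable. In it $\mathsf U=O(\sqrt n)$.

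\begin{theorem}\label{thm:example}
For even $n\ge4$ there are real diagonalizable matrices $A$ with $\rho(A)=1/1.005$ such that, for $x_0=0$ and $N=3n/2$, we have $\Prob(\|A-\hat A\|_F\ge e^{cn})\to1$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Write $n=2k$ and $N=3k$, and index the coordinates by $(i,\alpha)$ with $1\le i\le k$ and $\alpha\in\{1,2\}$. Fix $1.005=z_1<\dots<z_k\le1.01$. Let $\Lambda$ be diagonal with entry $1/z_i$ at $(i,\alpha)$, and let $S$ have rows $e_{1,\alpha}+\tau e_{i,\alpha}$, where $\tau>0$. Put $A=S^{-1}\Lambda S$ and $w_{\alpha,s}=\langle e_{1,\alpha},\eta_s\rangle$.

As $\tau\to0$, the matrix $SX$ tends to the matrix $Y$ with entries $Y_{(i,\alpha),t}=\sum_{0\le s<t}z_i^{s+1-t}w_{\alpha,s}$. Its minor on the columns $1,\dots,2k$ is a polynomial in $w$. If $w_{1,0}=w_{2,k}=1$ and all other $w_{\alpha,s}$ vanish, that submatrix is block triangular with invertible Vandermonde blocks. So $Y$ has full row rank almost surely, and
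\[
X^\dagger e_{1,2}=(SX)^\dagger Se_{1,2}\longrightarrow K:=Y^\dagger b,\qquad b_{i,1}=0,\quad b_{i,2}=1 .
\]
Row $(2,1)$ of $E$ is independent of $w$. Hence one entry of $\Delta$ tends almost surely to $g\|K\|$, where $g$ is standard normal. We show that $\|K\|$ is exponentially large.

Let $w_\alpha(z)=\sum_{0\le s<N}w_{\alpha,s}z^s$, let $w_\alpha^{<t}$ be its part of degree less than $t$, and define
\[
f_\alpha(z)=\sum_{t=0}^{N-1}K_t\,z^{1-t}w_\alpha^{<t}(z),\qquad p=w_1-(w_1f_2-w_2f_1).
\]
The equation $YK=b$ says that $f_1(z_i)=0$ and $f_2(z_i)=1$, so $p(z_i)=0$ for all $i$. Each $w_1w_2^{<t}-w_2w_1^{<t}$ is divisible by $z^t$ and has degree at most $N+t-2$. So $p$ is a polynomial of degree less than $N$, with $p(0)=w_{1,0}$. With $B=\sum_{\alpha}\sum_{s<N}|w_{\alpha,s}|$,
\[
M:=\max_{|z|=1}|p(z)|\le B+2B^2\sqrt N\,\|K\| .
\]

The maximum principle for $p(z)/z^N$ outside the unit disc gives $|p|\le27^kM$ on $|z|=3$. Applied again, it gives $|p(z)/\prod_i(z-z_i)|\le(27/1.99)^kM$ for $|z|\le3$. On the arc $\{|z|=1,\ |z-1|\le0.01\}$ each $|z-z_i|$ is at most $0.02$, so $|p|\le2^{-k}M$ there. Since $\log|p(0)|$ is at most the mean of $\log|p|$ over the unit circle, $|w_{1,0}|\le e^{-ck}M$.

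With probability tending to one, $B\le N^2$ and both $|w_{1,0}|$ and $|g|$ are at least $1/N$. On this event $|g|\|K\|\ge2e^{cn}$ for large $n$, after decreasing $c$. Finally, for each $n$ choose $\tau$ so small that the chosen entry of $\Delta$ is within $1$ of its limit with probability at least $1-1/n$.
\end{proof}

\section{Conclusion and future work}\label{sec:conc}
The bound \eqref{eq:NP} does not require concentration of the row distances. A density bound keeps them away from zero, and norms of Gaussian matrices control the remaining terms. The argument covers all stable matrices and all $N>n$, but it relies on the noise being Gaussian. For non-Hermitian $A$ we do not claim that the factors $1/\kappa$ and $\kappa^3/(1-\rho)$ in \eqref{eq:main} are optimal. In particular, we leave open whether the second can be replaced by a function of $\kappa$ alone.

\begin{thebibliography}{99}
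\bibitem{BM} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 2015.
\bibitem{BC} P.~B\"urgisser and F.~Cucker. Smoothed analysis of Moore--Penrose inversion. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{DM} B.~Djehiche and O.~Mazhar. Non asymptotic estimation lower bounds for LTI state space models with Cram\'er--Rao and van Trees. arXiv:2109.08582, 2021.
\bibitem{JP} Y.~Jedra and A.~Proutiere. Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937, 2020.
\bibitem{NP} M.~A.~Naeem and M.~Pajic. High dimensional geometry and limitations in system identification. arXiv:2305.12083, 2023.
\bibitem{PM} P.~C.~B.~Phillips and T.~Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29, 2013.
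\bibitem{SST} A.~Sankar, D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{SR} T.~Sarkar and A.~Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. \emph{ICML}, 2019.
\bibitem{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I.~Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem{TV} T.~Tao and V.~Vu, with an appendix by M.~Krishnapur. Random matrices: universality of ESDs and the circular law. \emph{Ann. Probab.} 38, 2010.
\bibitem{V} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 1994.
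\bibitem{ZT} Y.~Zhou and S.~Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.
\bibitem{tutorial} I.~Ziemann, A.~Tsiamis, B.~Lee, Y.~Jedra, N.~Matni and G.~J.~Pappas. A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873, 2023.
\end{thebibliography}
\end{document}
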